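# A SHORT PROOF OF THE CONSISTENCY OF THE DIFFERENCE KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu, Asano and Li [1] proved that the difference kernel estimate recovers the location and the magnitude of a jump of a regression function almost surely. The setting is a fixed design with spacings $O(n^{-1})$, a sequence of centred i.i.d. errors with a finite moment of order $p\ge2$, and a bandwidth $n^{-d}$ with $0<d<1-1/p$. This note gives a short, self-contained proof for that whole range. It replaces the uniform convergence theorem quoted in [1] by the computation of one expectation. The kernels, which are one-sided probability densities with compact support, need only be bounded, and the regression function need only be continuous once its jump is subtracted. The same assumptions give $L^2$ consistency.

## 1. Introduction

Qiu, Asano and Li [1] studied how to estimate the jump point $\xi\in(0,1)$ and the jump magnitude $C\ne0$ of a regression function

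$$f(t)=g(t)+C\,1_{t>\xi},\qquad t\in[0,1],\tag{1}$$

with $g$ continuous. They subtract a left kernel average from a right kernel average and maximize the absolute value of the difference. Their main result, Theorem 1 of [1], states that the resulting estimates are a.s. consistent when the kernels and the two branches of $f$ are Lipschitz and conditions (i)–(iii) below hold. Related estimates were studied by Yin [2], Müller [3], and Wu and Chu [4].

The proof in [1] quotes a uniform strong consistency theorem of Cheng and Lin [5]. It applies that theorem to several auxiliary regression functions, and treats separately the maximizers to the left and to the right of $\xi$. The probabilistic difficulty lies in the quoted theorem. The usual way to prove results of that kind is to truncate the errors, bound the discarded part, recentre the rest, and apply a Bernstein-type inequality on a grid. See Hansen [6] and, for a fixed design, Matsuoka and Torrent [7]; those papers also obtain rates and allow dependence.

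Our proof needs no truncated variables, no recentring and no concentration inequality. It rests on two observations.

* For independent centred $x_i$, the product $\prod(1+x_i+x_i^2)$ is always positive and has mean $\prod(1+Ex_i^2)$. It dominates $\exp\sum x_i$ whenever all $|x_i|\le1$. This controls the noise.
* The weights of the estimate are increments of one Lipschitz function $G$. The contribution of the jump therefore telescopes to a single bump of height $C$, from which both estimates are read off together.

The product is adapted from Catoni [8, Proposition 2.1], who uses $1+x+x^2/2$ to analyse a robust estimate of a mean. Treating the largest summand separately from an exponential bound is classical, as in Fuk and Nagaev [9], and so is the use of a grid. What is offered here is the proof obtained by combining these ideas. Its only probabilistic tools are Markov's inequality and the Borel–Cantelli lemma.

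Section 2 contains the entire proof of the main theorem. Section 3 derives the $L^2$ and several-jump versions, which correspond to Remarks 1 and 5 of [1]. The testing procedures of [1] are not considered.

## 2. One Jump and the Difference Kernel Estimate

The observations are $y_i=f(t_i)+\varepsilon_i$, $i=1,\dots,n$, with $f$ as in (1). We make the sampling model explicit and assume:

(i) $\varepsilon_1,\varepsilon_2,\dots$ is an i.i.d. sequence with $E\varepsilon_1=0$ and $E|\varepsilon_1|^p<\infty$ for some $p\ge2$. We write $\sigma^2=E\varepsilon_1^2$.

(ii) The nonrandom points $0=t_0\le t_1\le\dots\le t_n=1$, which depend on $n$, satisfy $\delta_n=\max_i(t_i-t_{i-1})=O(n^{-1})$. The bandwidth is $h=h_n=n^{-d}$ with $0<d<1-1/p$.

(iii) $K_1$ and $K_2$ are bounded probability densities vanishing outside $[0,1]$ and $[-1,0]$, respectively.

Put $K=K_1-K_2$ and $B=\sup|K|$, and define

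$$M_n(t)=\sum_{i=1}^n w_i(t)\,y_i,\qquad w_i(t)=\frac1h\int_{t_{i-1}}^{t_i}K\Big(\frac{z-t}{h}\Big)dz .$$

Let $t_n^*$ be any maximizer of the continuous function $|M_n|$ on $J_n=[h,1-h]$. The estimates of $\xi$ and $C$ are $t_n^*$ and $M_n(t_n^*)$.

Let $G(x)=\int_x^\infty K(u)\,du$. This equals $\int_x^\infty K_1$ for $x\ge0$ and $\int_{-\infty}^xK_2$ for $x\le0$. Hence

$$0\le G\le1,\qquad G(0)=1,\qquad G(x)=0\ \text{ for }|x|\ge1.\tag{2}$$

The function $G$ is Lipschitz with constant $B$, and

$$w_i(t)=G\Big(\frac{t_{i-1}-t}{h}\Big)-G\Big(\frac{t_i-t}{h}\Big).\tag{3}$$

With $a_n=B\delta_n/h=O(n^{d-1})$ we therefore have

$$|w_i(t)|\le a_n,\qquad \sum_i|w_i(t)|\le\int|K|\le2,\qquad |w_i(t)-w_i(s)|\le2Bn^d|t-s|.\tag{4}$$

LEMMA 1. *Under* (i)–(iii), *the noise $N_n(t)=\sum_{i=1}^nw_i(t)\varepsilon_i$ tends to $0$ uniformly on $[0,1]$, a.s.*

PROOF. Put $\gamma=1-d-1/p>0$, $\lambda=(\log n)^2$ and $x_i(s)=\lambda w_i(s)\varepsilon_i$. With the grid $T_n=\{j/n^2:1\le j\le n^2\}$, form the positive random variable

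$$S_n=\sum_{s\in T_n}\ \prod_{i=1}^n\big(1+x_i(s)+x_i(s)^2\big).$$

By independence and (4),

$$ES_n=\sum_{s\in T_n}\prod_{i=1}^n\big(1+\sigma^2\lambda^2w_i(s)^2\big)\le n^2\exp(2\sigma^2\lambda^2a_n)=O(n^2).\tag{5}$$

Markov's inequality gives $\sum_nP(S_n>n^4)<\infty$. Also $\sum_iP(|\varepsilon_i|^p>i)\le E|\varepsilon_1|^p<\infty$. By the Borel–Cantelli lemma, almost surely, for all large $n$,

$$S_n\le n^4\qquad\text{and}\qquad\max_{i\le n}|\varepsilon_i|\le n^{1/p}.$$

Fix such an outcome. For large $n$, every $|x_i(s)|$ is at most $\lambda a_nn^{1/p}=O(\lambda n^{-\gamma})$, and hence at most $1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get

$$e^{\lambda N_n(s)}\le S_n\le n^4,\qquad\text{so}\qquad N_n(s)\le\frac4{\log n}\qquad(s\in T_n).$$

Each $t\in[0,1]$ is within $n^{-2}$ of some $s\in T_n$, and by (4),

$$|N_n(t)-N_n(s)|\le n\cdot2Bn^{d-2}\cdot n^{1/p}=2Bn^{-\gamma}.$$

Thus $\limsup_n\max_tN_n(t)\le0$ a.s. The same argument applies to the errors $-\varepsilon_i$. ∎

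The rest of the proof is deterministic. Let $\xi_n$ be the largest of $t_0,\dots,t_n$ not exceeding $\xi$, so that $|\xi_n-\xi|\le\delta_n$. For $t\in J_n$, telescoping (3) and using (2) gives

$$\sum_iw_i(t)=0,\qquad\sum_{i:\,t_i>\xi}w_i(t)=G\Big(\frac{\xi_n-t}{h}\Big).$$

Consequently

$$M_n(t)=C\,G\Big(\frac{\xi_n-t}{h}\Big)+\sum_iw_i(t)\big(g(t_i)-g(t)\big)+N_n(t).$$

Only indices with $|t_i-t|\le h+\delta_n$ contribute to the middle sum. If $\omega$ is the modulus of continuity of $g$, it follows that for all $t\in J_n$,

$$\Big|M_n(t)-C\,G\Big(\frac{\xi_n-t}{h}\Big)\Big|\le r_n:=2\omega(h+\delta_n)+\max_{[0,1]}|N_n|.\tag{6}$$

By Lemma 1, $r_n\to0$ a.s.

Changing the sign of the data if necessary, let $C>0$. Take $n$ so large that $\xi_n\in J_n$ and $2r_n<C$. Then

$$|M_n(t_n^*)|\ge M_n(\xi_n)\ge C-r_n>r_n .$$

By (2) and (6), $|M_n(t)|\le r_n$ whenever $|t-\xi_n|\ge h$, and $-r_n\le M_n\le C+r_n$ throughout $J_n$. The first fact locates $t_n^*$. The second shows that $M_n(t_n^*)$ is positive and at most $C+r_n$. Hence

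$$|t_n^*-\xi_n|<h,\qquad|M_n(t_n^*)-C|\le r_n.\tag{7}$$

This proves the following result.

THEOREM 1. *Let $f$ be given by* (1), *with $g$ continuous on $[0,1]$, $0<\xi<1$ and $C\neq0$, and assume* (i)–(iii). *Then almost surely, for every choice of the maximizers,*

$$t_n^*\to\xi\qquad\text{and}\qquad M_n(t_n^*)\to C.$$

REMARK 1. Theorem 1 contains both parts of Theorem 1 of [1]. Indeed, if the two branches of $f$ are Lipschitz, then subtracting the jump leaves a continuous function. The convention for the value of $f$ at $\xi$ or at an end point is immaterial. Altering $f$ at finitely many points changes $M_n$ uniformly by $O(a_n)$, which can be added to $r_n$. The same is true if the design stops $O(n^{-1})$ short of an end point.

REMARK 2. On the basis of simulations, Section 4 of [1] suggests that the Lipschitz condition on the kernels is unnecessary. Theorem 1 confirms this for the statistic $M_n$. In particular, rectangular kernels are allowed.

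REMARK 3. Theorem 1 also holds for $1<p<2$, still with $0<d<1-1/p$. In $S_n$, replace $1+x+x^2$ by $1+x+|x|^p$; a modification of this kind is made in [10] for Catoni's estimate. The new factor is positive and dominates $e^x$ on $[-1,1]$. The bound (5) becomes $n^2\exp(2\lambda^pa_n^{p-1}E|\varepsilon_1|^p)=O(n^2)$, and nothing else changes.

## 3. $L^2$ Consistency and Several Jumps

We keep assumptions (i)–(iii), with $p\ge2$, and the notation of the proof of Lemma 1. Since $1+x+x^2>1$ for $|x|>1$, every real $x$ satisfies

$$x\le\log(1+x+x^2)+|x|\,1_{|x|>1}.$$

Put $X_i=\lambda a_n|\varepsilon_i|$ and $U_n=\sum_{i\le n}X_i1_{X_i>1}$. Apply the inequality to the $x_i(s)$, sum over $i$, and pass from $T_n$ to $[0,1]$ by (4). For every outcome this gives

$$\max_{[0,1]}N_n\le\frac{\log^+S_n}{\lambda}+\frac{U_n}{\lambda}+2Bn^{d-2}\sum_{i=1}^n|\varepsilon_i|.$$

Each of the three nonnegative terms tends to $0$ in $L^2$.

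* From $(\log^+u)^2\le u$ and (5), we get $\|\log^+S_n\|_2\le2\log n+(ES_n/n^2)^{1/2}=o(\lambda)$.
* Let $\mu_n=\sum_{i\le n}EX_i^p=O(\lambda^pn^{-p\gamma})$. Expanding the square and using independence and $p\ge2$ gives $EU_n^2\le\mu_n+\mu_n^2\to0$.
* The last term has $L^2$ norm at most $2B\sigma n^{d-1}$.

The same applies to $-N_n$, so $r_n\to0$ in $L^2$.

Now let $n$ be so large that $\xi_n\in J_n$. If $2r_n<|C|$, then (7) holds. Otherwise (6) gives $|M_n(t_n^*)-C|\le2|C|+r_n\le5r_n$. So $|M_n(t_n^*)-C|\le5r_n$ in both cases. Since $t_n^*$ is bounded and converges a.s., we have proved:

THEOREM 2. *Under the assumptions of Theorem 1, with $p\ge2$ and any measurable choice of $t_n^*$, both $t_n^*\to\xi$ and $M_n(t_n^*)\to C$ hold in $L^2$.*

REMARK 4. The corresponding statement in Remark 1 of [1] assumes a moment of order greater than $2$. Theorem 2 includes $p=2$.

REMARK 5. Assume (i)–(iii), and let $f=g+\sum_{j=1}^kC_j1_{t>\zeta_j}$, where $g$ is continuous, $k$ is known, $0<\zeta_1<\dots<\zeta_k<1$ and all $C_j\neq0$. Following [1], choose $k$ points in turn, each maximizing $|M_n|$ over the points of $J_n$ at distance at least $2h$ from those already chosen.

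Define $\zeta_{j,n}$ from $\zeta_j$ as $\xi_n$ was defined from $\xi$. By linearity, (6) holds with $\sum_jC_jG((\zeta_{j,n}-t)/h)$ in place of the single bump. The $j$th bump vanishes outside $I_j=(\zeta_{j,n}-h,\zeta_{j,n}+h)$. Take $n$ so large that the $\zeta_{j,n}$ lie in $J_n$ and are more than $4h$ apart, and suppose that $2r_n<\min_j|C_j|$.

Suppose that fewer than $k$ points have been chosen and that they lie in distinct intervals $I_j$. These intervals are then wholly excluded, and the others are wholly available. At the next point $|M_n|>r_n$, so that point lies in a new interval $I_j$ and maximizes $|M_n|$ there. The argument for (7) shows that the value of $M_n$ at this point is within $r_n$ of $C_j$. By induction, each $I_j$ receives exactly one point.

If instead $2r_n\ge\min_j|C_j|$, every magnitude error is at most $2\max_j|C_j|+r_n$, which is bounded by a fixed multiple of $r_n$. Hence the chosen points, arranged in increasing order, and the values of $M_n$ at them are a.s. consistent for the $\zeta_j$ and the $C_j$. For measurable choices they are also $L^2$ consistent.
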